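# A Short Convergence Proof for the Distributed Least Squares Recovery of Graph Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed least squared recovery algorithm (DLSRA) of Jiang, Tay, Sun and Ouyang solves a linear system on a graph by averaging local solutions over overlapping balls. Its convergence theorem rests on an estimate, exponential in the radius of the balls, that was derived from entrywise bounds for the local inverses. We give a short, self-contained proof that estimates no matrix entry. Each local error solves the homogeneous equation on a ball, so its value at the center is unchanged by a number of gradient steps proportional to the radius, while each step contracts its norm. The proof applies to any real symmetric positive definite matrix of bounded geodesic-width, provided that the averaging balls cover the graph. On graphs of polynomial growth it gives the original error bound with a smaller constant, and the original sufficient radius for convergence.**

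Keywords: Graph signal recovery, Distributed algorithm, Least squares method, Overlapping Schwarz method.

## I. Introduction

Recovering a smooth graph signal from incomplete measurements by Tikhonov regularization leads to a sparse positive definite linear system. On a large network, it is desirable to solve this system using only local data exchanges. The DLSRA of Jiang, Tay, Sun and Ouyang [1] solves a small system around each uncorrupted vertex, averages the results, and repeats the process on the residual.

The main theoretical result of [1] is that this iteration converges exponentially once the local problems are large enough, with an explicit rate that does not involve the number of vertices. This paper gives a simpler proof of that result.

### A. Notation

Bold letters denote vectors and matrices. We write $\mathbf{C}^T$ for the transpose, $\mathbf{C}^\dagger$ for the pseudo-inverse, and $\mu(F)$ for the cardinality of a set $F$. The symbol $\|\cdot\|_p$ stands for both the $\ell_p$-norm and the induced operator norm. Matrices and vectors are real. A complex signal is handled through its real and imaginary parts.

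### B. Problem statement and related work

Let $\mathcal{G}=(V,E)$ be a finite undirected graph and let $\mathcal{M}\subseteq V$ be the set of uncorrupted vertices. At each time instant, the $\ell_2$ recovery problem of [1] is a system $\mathbf{D}\tilde{\mathbf{x}}=\mathbf{b}$ with

$$\mathbf{D}=\mathbf{B}_{\mathcal M}+2\alpha\mathbf{H}_1^T\mathbf{H}_1+2\beta\mathbf{I}. \tag{I.1}$$

Here $\mathbf{B}_{\mathcal M}$ is the diagonal indicator matrix of $\mathcal M$, $\alpha,\beta\ge0$, and $\mathbf{H}_1$ is a graph filter of geodesic-width $\sigma\ge1$. The matrix $\mathbf D$ is assumed invertible, which is automatic when $\beta>0$.

The DLSRA uses an approximate inverse $\mathbf{J}$ built from balls of radii $r$ and $2r$ (see Section II). Its accuracy is measured by

$$\delta_r:=\|\mathbf{I}-\mathbf{J}\mathbf{D}\|_2 .$$

Suppose that $\mathcal G$ has polynomial growth with Beurling dimension $d$ and density $D_1(\mathcal G)$. Let $\kappa>1$ be the condition number of $\mathbf D$, and put $\theta=\ln(\kappa/(\kappa-1))$. The convergence result of [1] has three parts.

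1) The iteration converges at rate $\delta_r$ when $\delta_r<1$ [1, Theorem IV.2].

2) The rate satisfies [1, (IV.14)]
$$\delta_r\le\delta_{r,\sigma}:=\frac{D_1(\mathcal G)^2(2\sigma+1)^d\kappa^2}{\kappa-1}\exp\Big(-\frac{\theta r}{2\sigma}\Big)(3r+2\sigma+1)^d. \tag{I.2}$$

3) One has $\delta_r<1$ whenever [1, (IV.22)]
$$r\ge\Big(r_1+\frac{4d}{\theta}\ln r_1\Big)\sigma,\qquad r_1:=2+\frac2\theta\ln\big(18^d\sigma^{2d}\kappa D_1(\mathcal G)^2\big). \tag{I.3}$$

The difficulty lies in (I.2). Its proof in [1] rewrites $\mathbf I-\mathbf J\mathbf D$ in terms of the local inverses and the coupling across the boundary of each ball. It then bounds the entries using formula (A.3) of Jiang, Cheng and Sun [2], and sums them.

The matrix $\mathbf J$ is a weighted form of the restricted additive Schwarz preconditioner of Cai and Sarkis [3], and related schemes have also been analyzed through matrix entries. Shin, Zavala and Anitescu [4] prove entrywise decay of the inverse of a graph-structured positive definite matrix. They combine it with a bound on the boundary coupling to obtain an $\ell_\infty$ contraction estimate. Emirov, Song and Sun [5] treat strongly convex objectives by bounding the row and column sums of the error matrices. Both works patch the local solutions along a partition of the vertices.

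The ingredients used here are classical. The idea of exploiting the locality of low-degree polynomials in a band matrix goes back to Demko [6] and Demko, Moss and Smith [7]. The energy orthogonality of a local solve is basic to subspace correction methods [8]. The closest argument in spirit is that of Kornhuber, Peterseim and Yserentant [9], who simplify localization estimates in numerical homogenization by combining best approximation with an iteration that spreads one layer at a time. Buchholz and Dörner [10] deduce Schwarz convergence from the decay of homogeneous finite element solutions, which they prove with cutoff functions. No result of these papers is assumed below.

### C. Main contributions

1) We prove all three parts of the convergence result from first principles. The proof of (I.2) consists of a geometric sum, the Pythagorean identity and a double count. It needs no decay theorem for inverses, no spectral bound for the local matrices and no boundary decomposition. Every estimate is made with the single global matrix $\mathbf D$.

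2) The resulting bound is smaller than (I.2). The factor $D_1(\mathcal G)(2\sigma+1)^d$ disappears, and the rest of the prefactor is replaced by a quantity below its square root.

3) The same proof gives bounds in every $\ell_p$-norm and, with a different polynomial, a faster exponential rate.

### D. Organization

Section II fixes the assumptions and recalls the algorithm. Section III states the interior estimate (Lemma III.1), the convergence theorem (Theorem III.2) and its form under polynomial growth (Corollary III.3). Section IV concludes, and the Appendix contains the three proofs.

## II. Preliminaries

### A. Graphs and geodesic-width

Let $\rho$ be the geodesic distance on $\mathcal G$ and let $B(i,s)=\{j\in V:\rho(i,j)\le s\}$. The diagonal indicator matrix of $B(i,s)$ is denoted by $\mathbf M_i^s$. The graph has *polynomial growth* with constants $d\ge0$ and $D_1(\mathcal G)$ if

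$$\mu(B(i,s))\le D_1(\mathcal G)(s+1)^d,\qquad i\in V,\ s\ge0. \tag{II.1}$$

Taking $s=0$ shows that $D_1(\mathcal G)\ge1$.

A matrix $\mathbf A$ has *geodesic-width at most* $w$ if its $(i,j)$ entry vanishes whenever $\rho(i,j)>w$. In that case $(\mathbf A\mathbf x)(i)$ depends only on the values of $\mathbf x$ on $B(i,w)$. By the triangle inequality, the width of a product is at most the sum of the widths.

We fix integers $r,\sigma\ge1$ and make two assumptions throughout.

- **(A1)** $\mathbf D$ is symmetric positive definite, with geodesic-width at most $2\sigma$ and condition number $\kappa=\lambda_{\max}/\lambda_{\min}>1$, where $\lambda_{\max}$ and $\lambda_{\min}$ are its extreme eigenvalues.
- **(A2)** The balls $B(k,r)$, $k\in\mathcal M$, cover $V$.

Both hold in the setting of [1], where each vertex is even covered twice. The particular form (I.1) plays no further role.

### B. The distributed algorithm

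For $k\in\mathcal M$, put $\mathbf J_k=(\mathbf M_k^{2r}\mathbf D\mathbf M_k^{2r})^\dagger\mathbf M_k^{2r}$. Principal submatrices of $\mathbf D$ are invertible, so $\mathbf y=\mathbf J_k\mathbf f$ is the solution of

$$\mathbf D\mathbf y=\mathbf f\ \text{ on }B(k,2r),\qquad \mathbf y=\mathbf 0\ \text{ outside }B(k,2r). \tag{II.2}$$

The approximate inverse of [1] is $\mathbf J=\big(\sum_{k\in\mathcal M}\mathbf M_k^r\big)^{-1}\sum_{k\in\mathcal M}\mathbf M_k^r\mathbf J_k$. Equivalently,

$$(\mathbf J\mathbf f)(i)\ \text{ is the average of }\ (\mathbf J_k\mathbf f)(i)\ \text{ over }\ k\in\mathcal M\cap B(i,r). \tag{II.3}$$

The DLSRA starts from $\mathbf x^{(0)}=\mathbf 0$ and $\mathbf b^{(0)}=\mathbf b$. For $m\ge1$ it computes

$$\mathbf v^{(m)}=\mathbf J\mathbf b^{(m-1)},\qquad \mathbf b^{(m)}=\mathbf b^{(m-1)}-\mathbf D\mathbf v^{(m)},\qquad \mathbf x^{(m)}=\mathbf x^{(m-1)}+\mathbf v^{(m)}. \tag{II.4}$$

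## III. Convergence of the recovery algorithm

Set

$$q=1-\frac1\kappa=e^{-\theta},\qquad n=\Big\lfloor\frac r{2\sigma}\Big\rfloor+1,\qquad N_r=\max_{j\in V}\mu\big(B(j,3r+2\sigma)\big).$$

A solution of the homogeneous equation on a ball is exponentially small at the center, relative to its norm.

**Lemma III.1.** Assume (A1). If $\mathbf D\mathbf u=\mathbf 0$ on $B(i,r)$, then $|u(i)|\le q^n\|\mathbf u\|_2$.

Applying the lemma to the error of each local solve gives the main result.

**Theorem III.2.** Assume (A1) and (A2). Then

$$\delta_r\le q^n\sqrt{\kappa N_r}. \tag{III.1}$$

Moreover, the iterates (II.4) and the solution $\tilde{\mathbf x}=\mathbf D^{-1}\mathbf b$ satisfy

$$\|\mathbf x^{(m)}-\tilde{\mathbf x}\|_2\le\delta_r^m\|\tilde{\mathbf x}\|_2,\qquad m\ge0. \tag{III.2}$$

In particular, the iteration converges exponentially if $\delta_r<1$.

Polynomial growth is needed only to bound $N_r$.

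**Corollary III.3.** Assume (A1), (A2) and (II.1). Then

$$\delta_r\le\sqrt{\kappa D_1(\mathcal G)(3r+2\sigma+1)^d}\;\exp\Big(-\frac{\theta r}{2\sigma}\Big)\le\delta_{r,\sigma}. \tag{III.3}$$

If $r$ also satisfies (I.3), then $\delta_r<1$.

Theorem III.2 and Corollary III.3 contain all three statements of [1] recalled in Section I-B. The next two remarks refer to the proofs in the Appendix and are not needed for them.

**Remark III.4.** The identity (V.1) has an analogue for any polynomial $P$ of degree at most $n$ with $P(0)=1$. Indeed, $\mathbf I-P(\mathbf D)=Q(\mathbf D)\mathbf D$ with $\deg Q\le n-1$, so $q^n$ may be replaced by $\|P(\mathbf D)\|_2$. Let $C_n$ be the Chebyshev polynomial of degree $n$, and choose

$$P(t)=C_n\Big(\frac{\lambda_{\max}+\lambda_{\min}-2t}{\lambda_{\max}-\lambda_{\min}}\Big)\Big/C_n\Big(\frac{\kappa+1}{\kappa-1}\Big),$$

as in the usual analysis of conjugate gradients. We have $|C_n|\le1$ on $[-1,1]$ and $C_n(t)\ge\frac12(t+\sqrt{t^2-1})^n$ for $t\ge1$. Hence, under (A1) and (A2),

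$$\delta_r\le2\sqrt{\kappa N_r}\,\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n.$$

For large $\kappa$, this improves the exponent $\theta\approx1/\kappa$ to approximately $2/\sqrt\kappa$.

**Remark III.5.** A vector $\mathbf z$ with at most $N_r$ nonzero entries satisfies $\|\mathbf z\|_2\le N_r^{\max(0,\,1/2-1/p)}\|\mathbf z\|_p$. Insert this in (V.2) and sum $p$th powers, or take the maximum if $p=\infty$. Under (A1) and (A2), the result is

$$\|\mathbf I-\mathbf J\mathbf D\|_p\le q^n\sqrt\kappa\,N_r^{\max(1/2,\,1/p)},\qquad 1\le p\le\infty.$$

Under (II.1), the right side is again at most $\delta_{r,\sigma}$.

## IV. Conclusions

The convergence of the DLSRA follows from two properties of a local error: it solves the homogeneous equation near the vertex where it is used, and its energy is at most that of the nearby signal. These yield the error bound and the sufficient radius of [1] without any estimate on the entries of an inverse. The results concern the linear iteration (II.4). They do not address the outer ADMM iteration of [1], for which that paper states no convergence theorem.

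## V. Appendix

### A. Proof of Lemma III.1

Let $\mathbf T=\mathbf I-\mathbf D/\lambda_{\max}$. This matrix is symmetric with eigenvalues in $[0,q]$, and

$$\mathbf u-\mathbf T^n\mathbf u=\lambda_{\max}^{-1}\,(\mathbf I+\mathbf T+\dots+\mathbf T^{n-1})\,\mathbf D\mathbf u. \tag{V.1}$$

The matrix in parentheses has geodesic-width at most $2\sigma(n-1)\le r$, and $\mathbf D\mathbf u$ vanishes on $B(i,r)$. The right side therefore vanishes at $i$, so $|u(i)|=|(\mathbf T^n\mathbf u)(i)|\le q^n\|\mathbf u\|_2$. ∎

### B. Proof of Theorem III.2

Fix a signal $\mathbf x$, a vertex $i$, and $k\in\mathcal M\cap B(i,r)$. Then $B(i,r)\subseteq B(k,2r)\subseteq B(i,3r)$. Put

$$\mathbf z=\mathbf M_i^{3r+2\sigma}\mathbf x,\qquad \mathbf y=\mathbf J_k\mathbf D\mathbf x,\qquad \mathbf u=\mathbf z-\mathbf y.$$

On $B(k,2r)$ we have $\mathbf D\mathbf z=\mathbf D\mathbf x$ by the width of $\mathbf D$, and $\mathbf D\mathbf y=\mathbf D\mathbf x$ by (II.2). Thus $\mathbf D\mathbf u=\mathbf 0$ on this ball. Since $\mathbf y$ vanishes outside it, $\mathbf y^T\mathbf D\mathbf u=0$, and so

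$$\lambda_{\min}\|\mathbf u\|_2^2\le\mathbf u^T\mathbf D\mathbf u=\mathbf z^T\mathbf D\mathbf z-\mathbf y^T\mathbf D\mathbf y\le\lambda_{\max}\|\mathbf z\|_2^2.$$

Lemma III.1 now gives $|(\mathbf x-\mathbf J_k\mathbf D\mathbf x)(i)|=|u(i)|\le q^n\sqrt\kappa\,\|\mathbf z\|_2$. The vector $\mathbf z$ does not depend on $k$, so averaging as in (II.3) yields

$$|(\mathbf x-\mathbf J\mathbf D\mathbf x)(i)|\le q^n\sqrt\kappa\,\big\|\mathbf M_i^{3r+2\sigma}\mathbf x\big\|_2. \tag{V.2}$$

Square and sum over $i$. Each vertex lies in at most $N_r$ of the balls $B(i,3r+2\sigma)$, which proves (III.1).

For (III.2), note that (II.4) leaves $\mathbf b^{(m)}+\mathbf D\mathbf x^{(m)}$ unchanged. Hence $\mathbf b^{(m)}=\mathbf D(\tilde{\mathbf x}-\mathbf x^{(m)})$, and

$$\tilde{\mathbf x}-\mathbf x^{(m)}=(\mathbf I-\mathbf J\mathbf D)(\tilde{\mathbf x}-\mathbf x^{(m-1)})=(\mathbf I-\mathbf J\mathbf D)^m\tilde{\mathbf x}.$$

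Taking norms completes the proof. ∎

### C. Proof of Corollary III.3

The first inequality in (III.3) follows from (III.1), (II.1) and $n>r/(2\sigma)$. For the second, the quantity under the square root is at least $1$, so dropping the root can only increase it. Multiplying by $D_1(\mathcal G)(2\sigma+1)^d\kappa/(\kappa-1)\ge1$ then gives $\delta_{r,\sigma}$.

Now assume (I.3). Put $s=r/\sigma$ and $L=\ln(18^d\sigma^{2d}\kappa D_1(\mathcal G)^2)\ge d$. Then $r_1=2+2L/\theta\ge\max(2,2d/\theta)$, and (I.3) reads

$$\theta s/2\ge\theta+L+2d\ln r_1.$$

Since $r\ge\sigma\ge1$, we have $3r+2\sigma+1\le6\sigma s$. Since $\ln(s/r_1)\le s/r_1$, we have $d\ln s\le d\ln r_1+\theta s/2$. Therefore (III.3) gives

$$\delta_r^2\le\kappa D_1(\mathcal G)(6\sigma)^d s^de^{-\theta s}\le\exp\big(L+d\ln r_1-\theta s/2\big)\le e^{-\theta}<1.\qquad∎$$
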